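\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\mb}{\mathbf}
\newcommand{\g}{\mathfrak g}
\newcommand{\im}{\mathbf i}
\newcommand{\bXi}{\boldsymbol\Xi}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\title{On the critical dimension for wavelet eigenanalysis}
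\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how large the dimension of a signal-plus-noise system can be before its scaling exponents are lost. The data are $n$ measurements in $\R^p$ of an $r$-variate fractional process, placed in unknown coordinates and added to stationary noise whose correlations in time and between rows are unknown. Neither component needs to be Gaussian. For any $r=o(n)$, we show that the exponents of size at least $h$ can be estimated consistently when $p\ll p_*=\max\{n,\,r(n/r)^{4h+2}\}$, and that no method can do so when $p\gg p_*$ (up to a logarithm at $h=-1/4$). For fixed $r$ and separated exponents in $(0,1)$, we also find the minimax rate for each exponent. For operator fractional Brownian motion, it is $\max\{n^{-(2h+1)/(4h+3)},\,p^{1/(4h+2)}/n\}$. Both limits are attained by new wavelet random matrices in which the bias due to the noise cancels by symmetry.
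\end{abstract}

\section{Introduction}

Given a wavelet $\psi$ and $p$-variate measurements $Y(1),\dots,Y(n)$, the \textit{wavelet coefficient} at scale $a$ and shift $\ell$ is the vector $a^{-1/2}\sum_t\psi(t/a-\ell)Y(t)$. There are $m\asymp n/a$ such vectors at scale $a$, and their $p\times p$ sample covariance $\mb W(a)$ is called a \textit{wavelet random matrix}. \textit{Wavelet eigenanalysis} (Abry and Didier (2018)) reads the scaling exponents of a system off the growth in $a$ of the eigenvalues of $\mb W(a)$. Abry, Boniece, Didier and Wendt (2021), hereafter ABDW, brought the method to the high-dimensional model
\begin{equation}\label{e:model}
Y(t)=\mb PX(t)+Z(t).
\end{equation}
Here $X$ is a latent $r$-variate fractional process with exponents $h_1\geq\dots\geq h_r>-1/2$, the matrix $\mb P$ is unknown, and $Z$ is $p$-variate colored noise. They showed that $r$ eigenvalues of $\mb W(a)$ grow like $a^{2h_q+1}$ while the others stay bounded. In their work $r$ is fixed, and their growth conditions force $p=o(n^{(2h_r+1)/(2h_r+3)})$. They pose the case $r\to\infty$ as an open problem.

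In this paper, we ask for which $(n,p,r)$ the measurements \eqref{e:model} determine the exponents at all, and how accurately. The answer to the first question is given by the \textit{critical dimension}
\begin{equation}\label{e:pstar}
p_*(h)=\max\big\{n,\ r\,(n/r)^{4h+2}\big\}.
\end{equation}
When $p\ll p_*(h)$, all exponents of size at least $h$ can be recovered simultaneously. When $p\gg p_*(h)$, no estimator can recover them, even in Gaussian white noise (Theorem \ref{t:threshold}; a logarithm is lost at $h=-1/4$). As for the second question, for fixed $r$ and separated exponents, the dimension contributes exactly the term $p^{1/(4h_q+2)}/n$ to the minimax rate for $h_q\in(0,1)$ (Theorem \ref{t:rate}).

The range $p\ll p_*(h)$ goes far beyond the one in which the top eigenvalues of $\mb W(a)$ scale. For white noise, the noise part of $\mb W(a)$ has trace of order $p$ and rank at most $m$, so its norm is at least of order $pa/n$. If $h\geq0$ and $p\gg n^{2h+1}$, this exceeds $a^{2h+1}$ at every scale. For instance, with one Brownian factor, the conditions of ABDW require $p\ll n^{1/2}$, the noise dominates $\mb W(a)$ beyond $p=n^2$, and the critical dimension is $n^4$.

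Two lines of research bear on this problem. The first is scaling analysis. Abry et al.\ (2022) study eigenvalue regression for \eqref{e:model}, with $r$ fixed and $pa/n$ bounded. Abry et al.\ (2024) let the number of exponents grow, in a noiseless model with $p=o(\sqrt{n/a})$, and obtain their limiting distribution. In dimension one, optimal rates go back to Giraitis et al.\ (1997) for semiparametric models and to Gloter and Hoffmann (2007) for noisy fractional Brownian motion (fBm).

The second is the theory of weak factors and spiked matrices. Principal components under weak loadings are analyzed by Onatski (2012), Bai and Ng (2023) and Fan et al.\ (2024). For nonstationary and long-memory factors, see Barigozzi and Trapani (2018) and Ammon et al.\ (2026). It is known that, in a tall $p\times m$ matrix, the short singular vectors can be recovered once the squared singular values exceed $\sqrt{pm}$, rather than $p$ (Cai and Zhang (2018)). For independent heteroskedastic noise, this requires deleting or correcting the diagonal of the Gram matrix (Florescu and Perkins (2016), Cai et al.\ (2021), Zhang et al.\ (2022)). Lam and Yao (2012) and Lyu and Yuan (2025) use temporal weights to reduce the noise bias of $p\times p$ covariance matrices. The gain from $p$ to $\sqrt{pm}$ is one ingredient of \eqref{e:pstar}. In our setting, however, every entry of the Gram matrix may carry an unknown bias of order $p$.

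To be specific, we proceed as follows. By stationarity, the mean Gram matrix of the noise is a symmetric Toeplitz matrix. Such a matrix does not couple even and odd sequences (Cantoni and Butler (1976)). We therefore reflect each wavelet about the midpoint of the sample, and take inner products between the even and the odd coefficients. In the resulting matrix $\mb G(a)$, the noise has size $1+\sqrt{p/m}$ instead of $1+p/m$ (Theorem \ref{t:sv}). This gives consistency up to the critical dimension. The optimal rate needs more. We project the coefficients at scale $a$ onto a few coefficients at the coarsest scale. This creates a second bias, which we arrange to be a Hankel matrix and remove by antisymmetrization. For the lower bound with $r\to\infty$, the key observation is that a rotation of the factors strips one of them of its lowest frequencies, at the price of one degree of freedom in a Wishart matrix. To our knowledge, the threshold, the rate and the two matrices are new.

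Section \ref{s:frame} sets up the framework. Section \ref{s:main} states the results, and Section \ref{s:ex} gives examples. The proofs are in Section \ref{s:proofs}, open problems are in Section \ref{s:concl}, and auxiliary lemmas are in the appendix.

\section{Framework}\label{s:frame}

\subsection{Notation}
We write $^*$ for the (conjugate) transpose, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\preceq$ for the order of Hermitian matrices. Singular values $\sigma_1\geq\sigma_2\geq\dots$ and exponents are listed in \textit{decreasing} order, unlike in ABDW. The top left $k\times k$ block of $\mb M$ is $[\mb M]_k$. The total variation distance and the Kullback--Leibler and chi-square divergences are $\TV$, $\KL$ and $\chi^2$. For the standard inequalities among them, see Tsybakov (2009), Section 2.4.

We fix a constant $K\geq2$ and an integer $N\geq2$. Positive constants $c,C$ may change from line to line. They never depend on $n$, $p$ or the scale, and they depend on $r$ only where $r$ is declared fixed.

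\subsection{Measurements and assumptions}
A \textit{filter} is a finitely supported sequence $w:\mathbb Z\to\R$ that annihilates polynomials of degree less than $N$. Put $\wh w(x)=\sum_tw(t)e^{\im tx}$ and $U(w)=\sum_tw(t)U(t)$. We call a vector process $U$ \textit{linear}, with (generalized) spectral density $\g_U=\mathcal A\mathcal A^*$, if for every filter
$$
U(w)=\sum_{s\in\mathbb Z}\Big(\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\im sx}\,\wh w(x)\mathcal A(x)\,dx\Big)\varepsilon(s).
$$
Here $\mathcal A(-x)=\overline{\mathcal A(x)}$, and the entries of the vectors $\varepsilon(s)$ are independent, centered, of unit variance and of sub-Gaussian norm at most $K$. It follows that
\begin{equation}\label{e:cov}
\E\,U(w)U(w')^*=\frac1{2\pi}\int_{-\pi}^{\pi}\wh w(x)\overline{\wh w'(x)}\,\g_U(x)\,dx .
\end{equation}
Every centered Gaussian process satisfying \eqref{e:cov} is linear, up to equality in law. Polynomial trends of degree less than $N$ are unrestricted.

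Let $d_q=h_q+1/2\in(0,N]$ and $\mb d=\diag(d_1,\dots,d_r)$. The eigenvectors of the scaling matrix of $X$ are absorbed into $\mb P$. In the following assumptions, $0<|x|\leq\pi$.

\medskip\noindent{\sc Assumption $(A1)$}: $X$ and $Z$ are linear processes, driven by independent innovations.

\medskip\noindent{\sc Assumption $(A2)$}: $\|\g_Z(x)\|\leq K$.

\medskip\noindent{\sc Assumption $(A3)$}: $|x|^{\mb d}\g_X(x)|x|^{\mb d}\preceq K\mb I$ and $|x|^{\mb d}\,\Re\g_X(x)\,|x|^{\mb d}\succeq K^{-1}\mb I$.

\medskip\noindent{\sc Assumption $(A4)$}: $\mb P$ is a deterministic $p\times r$ matrix, and $K^{-1}\mb I\preceq\mb A:=\mb P^*\mb P\preceq K\mb I$.

\medskip\noindent{\sc Assumption $(A5)$}: for given $\beta,\gamma>0$, consecutive exponents differ by at least $\gamma$, and
$$
\Re\g_X(x)=|x|^{-\mb d}\big(\mb S+\mb R_1(x)\big)|x|^{-\mb d}+\mb R_2(x),
$$
where $K^{-1}\mb I\preceq\mb S\preceq K\mb I$, $\|\mb R_1(x)\|\leq K|x|^\beta$ and $\|\mb R_2(x)\|\leq K$.

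\medskip
Assumption $(A2)$ imposes no smoothness, sparsity or separability on the noise spectrum. Assumption $(A3)$ allows correlated factors and repeated exponents. Assumption $(A5)$ is used only for rates of convergence. Let $\Theta(p,r)$ be the class of models satisfying $(A1$--$A4)$, and let $\Theta'(p,r)$ be the subclass satisfying $(A5)$ as well. Our upper bounds hold along arbitrary sequences of models, so they are uniform over these classes.

\subsection{Wavelet analysis}
Fix a nonzero $C^\infty$ function $\varphi\geq0$ with compact support in $(0,1)$. Let $\psi(t)=\sum_{i=0}^N(-1)^i\binom Ni\varphi(t-i)$. For an integer scale $a$, define the filters
$$
\psi_{a,\ell}(t)=a^{-1/2}\psi(t/a-\ell),\qquad0\leq\ell<m,\qquad m=m_a:=\lfloor n/(2a)\rfloor-N .
$$
They are supported in the first half of the sample. The \textit{reflection} of a filter is $w^\vee(t)=w(n+1-t)$. We call $w$ \textit{even} if $w^\vee=w$ and \textit{odd} if $w^\vee=-w$. For a process $U$, let $\mb D_U^\pm(a)$ be the matrix with the $m$ columns $U(w^\pm_{a,\ell})$, where
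$$
w^\pm_{a,\ell}=(\psi_{a,\ell}\pm\psi_{a,\ell}^\vee)/\sqrt2 .
$$

We also need a few odd filters at the coarsest scale. Given $k\geq1$, put $b=\lfloor n/(4N+16k)\rfloor$ and $v(t)=\psi_{b,0}(t-\lceil n/2\rceil)$. Define $v_0,\dots,v_{4k-1}$ by
\begin{equation}\label{e:probes}
v_0=v-v^\vee,\qquad v_{i+1}(t)=v_i(t-b)+v_i(t+b).
\end{equation}
These filters are odd and supported in $\{1,\dots,n\}$, and $\wh v_i(x)=(2\cos bx)^i\,\wh v_0(x)$.

\subsection{Wavelet random matrices}
The \textit{reflected wavelet matrix} is the $m\times m$ matrix
\begin{equation}\label{e:G}
\mb G(a)=\frac1m\,\mb D_Y^+(a)^*\,\mb D_Y^-(a).
\end{equation}
Write $\mb W_U^+(a)=m^{-1}\mb D_U^+(a)\mb D_U^+(a)^*$. For $i=0,1$, let $\mb V_i$ be the $p\times2k$ matrix with columns $Y(v_i),Y(v_{i+2}),\dots,Y(v_{i+4k-2})$. The \textit{compressed wavelet matrix} is the $2k\times2k$ skew-symmetric matrix
\begin{equation}\label{e:M}
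\mb M_k(a)=\mb V_0^*\,\mb W_Y^+(a)\,\mb V_1-\mb V_1^*\,\mb W_Y^+(a)\,\mb V_0 .
\end{equation}

\section{Main results}\label{s:main}

\subsection{The critical dimension}
The first theorem describes the singular values of \eqref{e:G}. It is nonasymptotic and places no restriction on $p$.

\begin{theorem}\label{t:sv}
Assume $(A1$--$A4)$. There are $c,C>0$, depending only on $K$, $N$ and $\varphi$, with the following property. If $a\geq C$ and $m=m_a\geq Cr$, then with probability at least $1-Ce^{-cm}$,
$$
c\,a^{2h_q+1}-C\delta\leq\sigma_q(\mb G(a))\leq C\,a^{2h_q+1}+C\delta\quad(1\leq q\leq r),\qquad\sigma_{r+1}(\mb G(a))\leq C\delta,
$$
where $\delta=1+\sqrt{p/m}$.
\end{theorem}

This suggests the estimator
\begin{equation}\label{e:pilot}
\wt h_q=\frac{\log\sigma_q(\mb G(a))}{2\log a}-\frac12 .
\end{equation}
The second theorem shows that \eqref{e:pilot} works up to the critical dimension \eqref{e:pstar}, and that nothing works beyond it.

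\begin{theorem}\label{t:threshold}
Let $r=r(n)=o(n)$ and $p=p(n)\geq r$. Fix $-1/2<h'<h\leq N-1/2$.
\begin{itemize}
\item[$(i)$] Suppose $p/p_*(h)\to0$. There is a scale $a\to\infty$, depending only on $(n,p,r,h)$, such that
$$
\max_{q\leq r}\big|\max\{\wt h_q,h\}-\max\{h_q,h\}\big|\leq\frac C{\log a}
$$
with probability tending to one, uniformly over $\Theta(p,r)$. If there are at most $r$ factors and all exponents are at least $h$, then the number of factors can also be estimated consistently.
\item[$(ii)$] Suppose $p/p_*(h)\to\infty$. If $h=-1/4$, suppose that $p/(n\log n)\to\infty$. Then, for $q=\lceil r/2\rceil$,
\begin{equation}\label{e:imposs}
\liminf_{n\to\infty}\ \inf_{\wh h}\ \sup_{\Theta(p,r)}\bbP\Big(|\wh h-h_q|\geq\frac{h-h'}2\Big)\geq\frac12 ,
\end{equation}
where the infimum is over all estimators. This holds already for Gaussian white noise and independent Gaussian factors with exponents in $\{h,h'\}$. Moreover, in the worst case no test of $r-1$ against $r$ factors, all with exponent $h$, is asymptotically better than guessing.
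\item[$(iii)$] Suppose $r$ is fixed, $h>-1/4$ and $\liminf p/n^{4h+2}>0$. Then, for the same models, the left-hand side of \eqref{e:imposs} is positive.
\end{itemize}
\end{theorem}

Part $(iii)$ also applies along subsequences. Hence, for fixed $r$ and $h>-1/4$, the condition $p=o(n^{4h+2})$ in $(i)$ is exactly the condition under which an exponent $h$ can be told apart from a smaller one $h'$.

\subsection{Optimal statistical inference}
Now fix $r$ and assume $(A5)$. Define
\begin{equation}\label{e:rho}
\rho_n(h)=\max\Big\{n^{-\alpha/(2\alpha+1)},\ \frac{p^{1/(4h+2)}}n\Big\},\qquad\alpha=\min\{\beta,\,2h+1\}.
\end{equation}
We estimate the partial sums $s_k=d_1+\dots+d_k$ from the growth of $\det\mb M_k(a)$. Put $\nu_0=16^r$. Let $\mathcal F$ be the family of vectors $F=(F_j)_{0\leq j\leq2\nu_0+1}$ of the form
\begin{equation}\label{e:family}
F_j=2^{4sj}\Big(c_0+\sum_{\nu=1}^{\nu_0}c_\nu z_\nu^j\Big),\qquad s\in[0,rN],\quad c_0\in[\tfrac12,2],\quad|c_\nu|\leq1,\quad z_\nu\in[0,2^{-\gamma}].
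\end{equation}
The estimator is built in three steps.
\begin{itemize}
\item[\textbf{(a)}] Compute $\wt h_k$ from \eqref{e:pilot} at the scale $\lfloor n/\log n\rfloor$.
\item[\textbf{(b)}] Let $\wh a_k$ be the least power of $2$ not smaller than $n\rho_n(\wt h_k)^2$.
\item[\textbf{(c)}] Minimize $\max_j|\det\mb M_k(\wh a_k2^j)/\det\mb M_k(\wh a_k)-F_j|$ over the parameters in \eqref{e:family}. Let $\wh s_k$ be the value of $s$ at a measurably chosen minimizer.
\end{itemize}
Finally, set $\wh s_0=0$ and $\wh h_q=\wh s_q-\wh s_{q-1}-1/2$. If some step is undefined, set $\wh h_q=0$.

\begin{theorem}\label{t:rate}
Fix $1\leq q\leq r$.
\begin{itemize}
\item[$(i)$] Along every sequence of models in $\Theta'(p,r)$ with $h_q\geq0$ and $p\leq(n/\log n)^{4h_q+2}$,
$$
\wh h_q-h_q=O_\bbP\big(\rho_n(h_q)\big).
$$
\item[$(ii)$] Fix $1>h_1^\circ>\dots>h_r^\circ>0$ with gaps larger than $\gamma$, and let $K$ be large enough. Suppose $r\leq p\leq(n/\log n)^{4h_q^\circ+2}$. Then, for some $c>0$,
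$$
\liminf_{n\to\infty}\ \inf_{\wh h}\ \sup\ \bbP\big(|\wh h-h_q|\geq c\,\rho_n(h_q^\circ)\big)\geq\frac14 .
$$
The supremum is over the models in $\Theta'(p,r)$ with $0\leq h_q-h_q^\circ\leq\rho_n(h_q^\circ)$ and $h_k=h_k^\circ$ for $k\neq q$.
\end{itemize}
\end{theorem}

\begin{remark}
Each exponent is estimated at its own optimal rate, even if weaker factors lie beyond their critical dimension. When the second term of \eqref{e:rho} dominates, the lower bound uses only exact fBms in standard white noise. In that regime, ignorance of the noise spectrum therefore costs nothing in rate.
\end{remark}

Step \textbf{(c)} serves only to remove the bias caused by weaker factors. At larger scales it can be dropped, and two scales suffice. Put
$$
\check s_k=\frac14\log_2\frac{\det\mb M_k(2a)}{\det\mb M_k(a)},\qquad\check s_0=0,\qquad\check h_k=\check s_k-\check s_{k-1}-\frac12 .
$$

\begin{corollary}\label{c:clt}
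Fix $q\leq r$ and assume $(A1$--$A5)$. Let the deterministic scale $a$ satisfy
$$
m\to\infty,\qquad\sqrt m\,a^{-\min\{\beta,\gamma,2h_q+1\}}\to0,\qquad p=o\big((na)^{2h_q+1}\big).
$$
Then, for $k\leq q$,
\begin{equation}\label{e:oracle}
\check s_k=\frac12\log_2\frac{\det[\mb W_X^+(2a)]_k}{\det[\mb W_X^+(a)]_k}+o_\bbP(m^{-1/2}).
\end{equation}
If $X$ is Gaussian, the Prokhorov distance between the law of $\sqrt m\,(\check h_k-h_k)_{k\leq q}$ and $\mathcal N(0,\boldsymbol\Sigma_n)$ tends to zero, for bounded matrices $\boldsymbol\Sigma_n$ that do not depend on $\mb P$ or $Z$.
\end{corollary}

Thus $\check h_k$ behaves as if the latent process were observed. For a fixed exponent $h_q$, a suitable scale exists whenever $p=o(n^{4h_q+2})$: it suffices to let $m\to\infty$ slowly.

\section{Examples}\label{s:ex}

\begin{example}
Consider an operator fractional Brownian motion whose Hurst matrix is diagonalizable with eigenvalues in $(0,1)$. In the eigenbasis, its spectral density for $x>0$ is $x^{-\mb d}\mb C\,x^{-\mb d}$ with $\mb C\succeq0$ (Didier and Pipiras (2011)). As in ABDW, suppose $\Re\mb C$ is positive definite. Sampling at the integers adds a bounded, positive semidefinite aliasing term. So $(A3)$ holds. If the exponents are distinct, $(A5)$ holds with $\mb R_1=0$, and we may take $\beta=3$. The rate \eqref{e:rho} is then the one in the abstract. For $h_q=1/2$, it equals $\max\{n^{-2/5},p^{1/4}/n\}$.
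\end{example}

\begin{example}
Let the innovations be sub-Gaussian, but not necessarily Gaussian. The noise $Z(t)=\sum_\ell\mb A_\ell\,\varepsilon(t-\ell)$ satisfies $(A2)$ if $\sum_\ell\|\mb A_\ell\|\leq\sqrt K$. For the signal, let $X_q$ be the fractional integral of order $d_q$ of the $q$-th entry of a fixed vector ARMA process with nonsingular spectral density. Then $(A3)$ holds for large $K$. If the exponents are distinct, so does $(A5)$, with $\beta=1$.
\end{example}

\section{Proofs of the main results}\label{s:proofs}

We first move into the signal the part of the noise that lies in the range of $\mb P$. Set
$$
\wt X=X+\mb A^{-1}\mb P^*Z,\qquad\wt Z=Z-\mb P\mb A^{-1}\mb P^*Z .
$$
Then $Y=\mb P\wt X+\wt Z$ and $\mb P^*\wt Z=0$. Hence, for all filters $w,w'$,
\begin{equation}\label{e:split}
Y(w)^*Y(w')=\wt X(w)^*\mb A\wt X(w')+\wt Z(w)^*\wt Z(w').
\end{equation}
The process $\wt Z$ satisfies $(A2)$. Since $0\preceq\g_{\wt X}-\g_X\preceq K^2\mb I$, the process $\wt X$ inherits $(A3)$ and $(A5)$ from $X$, with the same $\mb S$ and a larger constant. The processes $\wt X$ and $\wt Z$ are linear in the same innovations, but they need not be independent.

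Since $\wh{w^\vee}(x)=e^{\im(n+1)x}\overline{\wh w(x)}$, the product $\wh w\,\overline{\wh w'}$ is purely imaginary when $w$ is even and $w'$ is odd. Take the trace in \eqref{e:cov}. The left-hand side is real and so is $\tr\g_{\wt Z}$, which gives
\begin{equation}\label{e:parity}
\E\,\wt Z(w)^*\wt Z(w')=0\qquad(w\text{ even},\ w'\text{ odd}).
\end{equation}
We write $\bXi_a^\pm=a^{-\mb d}\mb D^\pm_{\wt X}(a)$ and $\wh{\mb B}_a^\pm=m^{-1}\bXi_a^\pm(\bXi_a^\pm)^*$.

\subsection{Proving Theorem \ref{t:sv} and Theorem \ref{t:threshold}, $(i)$}

\noindent{\sc Proof of Theorem \ref{t:sv}}: By \eqref{e:split},
\begin{equation}\label{e:Gsplit}
\mb G(a)=m^{-1}(\bXi_a^+)^*\,a^{\mb d}\mb Aa^{\mb d}\,\bXi_a^-+m^{-1}\mb D^+_{\wt Z}(a)^*\mb D^-_{\wt Z}(a).
\end{equation}
Lemma \ref{l:wave}, $(i)$, lets us apply Lemma \ref{l:conc} to each of these random matrices. Apply it first to the $m\times r$ matrices $(\bXi_a^\pm)^*$, with $t=cm$ and $c$ small. If $m/r$ is large enough, Lemma \ref{l:wave}, $(ii)$, then gives $c\mb I\preceq\wh{\mb B}_a^\pm\preceq C\mb I$ with probability at least $1-4e^{-cm}$. The first term of \eqref{e:Gsplit} has the same nonzero singular values as
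$$
(\wh{\mb B}_a^+)^{1/2}\,a^{\mb d}\mb Aa^{\mb d}\,(\wh{\mb B}_a^-)^{1/2}.
$$
By $(A4)$, there are $r$ of them and the $q$-th lies in $[ca^{2d_q},Ca^{2d_q}]$.

The second term of \eqref{e:Gsplit} has mean zero by \eqref{e:parity}. By Lemma \ref{l:conc} with $t=m$, its norm is at most $C(\sqrt{pm}+m)/m=C\delta$ with probability at least $1-2e^{-m}$. Weyl's inequality for singular values completes the proof. $\Box$

\medskip\noindent{\sc Proof of Theorem \ref{t:threshold}, $(i)$}: Let $d=h+1/2$ and $\omega=\log\min\{n/r,\,p_*/p\}\to\infty$.

If $d\geq1/4$, then $p_*=r(n/r)^{4d}$, and we take $a=\lceil n/(r\omega)\rceil$. This gives $m\sim r\omega/2$ and $ma^{4d}/p\geq c\,\omega^{1-4d}e^\omega$. If $d<1/4$, then $p_*=n$, and we take $a=\lceil\omega\rceil$. This gives $m\sim n/(2\omega)$, so $m/p\to\infty$.

In both cases $a\to\infty$, $m/r\to\infty$ and $\delta=o(a^{2d})$. By Theorem \ref{t:sv}, with probability tending to one, $\max\{\sigma_q(\mb G(a)),a^{2d}\}$ is within a constant factor of $a^{2\max\{d_q,d\}}$ for all $q\leq r$. Taking logarithms gives the first claim. For the second, count the singular values that exceed $(\delta a^{2d})^{1/2}$. $\Box$

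\subsection{Proving Theorem \ref{t:threshold}, $(ii)$ and $(iii)$}

Fix $d\in(0,N]$, and let $\mb T$ be the $n\times n$ covariance matrix from Lemma \ref{l:eig}. Take independent $u_i\sim\mathcal N(0,\mb I_p/p)$ and $x_i\sim\mathcal N(0,\mb T)$, and an independent $p\times n$ standard Gaussian matrix $\mb Z$. Let $\Q_k$ be the law of $\sum_{i\leq k}u_ix_i^*+\mb Z$. The next proposition says that $k$ factors conceal the lowest frequencies of one more.

\begin{proposition}\label{p:onemore}
Let $0\leq k=k(n)\leq n$. Suppose that $\sum_{\eta k<\ell\leq n}(n/\ell)^{4d}=o(p)$ for every $\eta\in(0,1/2)$. Then $\TV(\Q_{k+1},\Q_k)\to0$.
\end{proposition}

\begin{proof}
Fix $\eta$ and put $L=\lfloor\eta k\rfloor$. After multiplying the data on the right by a fixed orthogonal matrix, we may assume that $\mb T$ is diagonal with decreasing entries. Write $\mb T=\diag(\mb T_1,\mb T_2)$, with $\mb T_1$ of size $L$.

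Under $\Q_{k+1}$, the data equal $\mb P\,(\mb X_1\mb T_1^{1/2}\ \ \mb X_2\mb T_2^{1/2})+\mb Z$. Here $\mb P=(u_1,\dots,u_{k+1})$, and $\mb X_1,\mb X_2$ are standard Gaussian matrices with $k+1$ rows. The matrix $\mb H=\mb X_1^*\mb X_1$ is Wishart with $k+1$ degrees of freedom. Choose an orthogonal matrix $\mb O$, depending only on $\mb X_1$, such that $\mb O\mb X_1$ consists of $\mb H^{1/2}$ followed by zero rows. Given $\mb X_1$, the pair $(\mb P\mb O^*,\mb O\mb X_2)$ has the same law as $(\mb P,\mb X_2)$. So $\Q_{k+1}$ is the law of
\begin{equation}\label{e:rot}
\mb P\left(\begin{pmatrix}\mb H^{1/2}\\ \mb 0\end{pmatrix}\mb T_1^{1/2}\quad\mb X_2\mb T_2^{1/2}\right)+\mb Z,
\end{equation}
with $\mb P,\mb H,\mb X_2,\mb Z$ independent. The same representation holds for $\Q_k$, with $k$ rows and $k$ degrees of freedom.

The last row of the middle matrix in \eqref{e:rot} contributes $u_{k+1}y^*$, where $y\sim\mathcal N(0,\diag(\mb 0,\mb T_2))$. This term is independent of all the others. By Lemma \ref{l:eig} and the hypothesis, $\|\mb T_2\|_F^2=o(p)$. By Lemma \ref{l:invisible}, $(i)$, deleting the term changes the law by $o(1)$ in total variation.

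If $L=0$, what remains has law $\Q_k$. Otherwise, we must still lower the degrees of freedom of $\mb H$ from $k+1$ to $k$. The ratio of the two Wishart densities is proportional to $(\det\mb H)^{1/2}$. With $k$ degrees of freedom, Bartlett's decomposition writes $(\det\mb H)^{1/2}$ as a product of independent chi variables $\chi_\nu$, $k-L<\nu\leq k$. The Gaussian Poincar\'e inequality gives $(\E\chi_\nu)^2\geq\nu-1$. So the chi-square divergence between the two laws is at most
$$
\prod_{\nu=k-L+1}^k\frac\nu{\nu-1}-1=\frac L{k-L}\leq2\eta .
$$
Therefore $\limsup\TV(\Q_{k+1},\Q_k)\leq\sqrt{2\eta}$. Now let $\eta\downarrow0$.
\end{proof}

\noindent{\sc Proof of Theorem \ref{t:threshold}, $(ii)$}: Let $d=h+1/2$ and $k+1\geq r/2$. Every integer $\ell>\eta k$ satisfies $\ell\geq\eta r/4$. So the sum in Proposition \ref{p:onemore} is at most $C\eta^{1-4d}r(n/r)^{4d}$ if $d>1/4$, at most $Cn\log n$ if $d=1/4$, and at most $Cn$ if $d<1/4$. In each case it is $o(p)$. The same is true for $d'=h'+1/2<d$.

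Let $\Q_{k,k'}$ be defined like $\Q_k$, with $k$ factors of exponent $h$ and $k'$ factors of exponent $h'$. Take $k=\lceil r/2\rceil-1$ and $k'=\lfloor r/2\rfloor$. Adding an independent summand does not increase total variation. So, by the proposition, both $\Q_{k+1,k'}$ and $\Q_{k,k'+1}$ are within $o(1)$ of $\Q_{k,k'}$. Both laws have $r$ factors. The $q$-th exponent is $h$ under the first and $h'$ under the second.

Since $r/p\to0$, the random loadings satisfy $(A4)$ with probability tending to one, by Lemma \ref{l:conc}. Conditioning on this event gives two mixtures of models in $\Theta(p,r)$ at distance $o(1)$. This proves \eqref{e:imposs}. The claim about testing is the proposition with $k=r-1$. $\Box$

\medskip\noindent{\sc Proof of Theorem \ref{t:threshold}, $(iii)$}: Let $y\sim\mathcal N(0,\mb T)$. By Lemma \ref{l:eig}, $y^*\mb Ty\leq Cn^{4d}\sum_{\ell\geq1}\ell^{-4d}\xi_\ell^2$, with independent standard normal $\xi_\ell$. Since $4d>1$, this series falls below any given positive number with positive probability. So $\bbP(y^*\mb Ty\leq p/4)\geq c$. Lemma \ref{l:invisible}, $(ii)$, gives $\TV(\Q_{k+1,k'},\Q_{k,k'})\leq1-c$.

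On the other hand, $\sum_{\ell\leq n}(n/\ell)^{4d'}=o(n^{4d})$. So $\TV(\Q_{k,k'+1},\Q_{k,k'})\to0$ by Lemma \ref{l:invisible}, $(i)$. We conclude as in $(ii)$. $\Box$

\subsection{Proving Theorem \ref{t:rate}, $(i)$, and Corollary \ref{c:clt}}

Both results rest on the following expansion. The matrix $\mb B$ is defined in Lemma \ref{l:wave}, $(iii)$.

\begin{proposition}\label{p:det}
Fix $k\leq r$ and assume $(A1$--$A5)$. Let $a$ be deterministic, with $a^{d_k}\to\infty$, $m=m_a\to\infty$ and $\kappa:=p/(na)^{2d_k}=O(1)$. There is a random variable $\Lambda$, positive with probability tending to one, such that for each fixed $j\geq0$ the ratio $R_j=\det\mb M_k(a2^j)/\{\Lambda\,(a2^j)^{4s_k}\}$ satisfies
\begin{align}
R_j&=\big(\det[\wh{\mb B}^+_{a2^j}]_k\big)^2+O_\bbP\big(a^{-\gamma}+a^{-2d_k}+\sqrt{\kappa/m}\big),\label{e:R1}\\
R_j&=\big(\det[\mb B]_k\big)^2+\sum_{\nu=1}^{\nu_0}c_\nu z_\nu^j+O_\bbP\big(m^{-1/2}+a^{-\beta}+a^{-2d_k}\big).\label{e:R2}
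\end{align}
Here $c_\nu=o_\bbP(1)$ and $z_\nu\in[0,2^{-\gamma}]$ do not depend on $j$.
\end{proposition}

\begin{proof}
Put $\mb e=\diag(\mb d,\mb d)$ and $\mathcal J(\mb C)=\left(\begin{smallmatrix}\mb 0&\mb C\\-\mb C&\mb 0\end{smallmatrix}\right)$. Let $I=\{1,\dots,k\}\cup\{r+1,\dots,r+k\}$. A subscript $I$ selects the rows in $I$, except that $\mb e_I=\diag([\mb d]_k,[\mb d]_k)$. Define the $2r\times2k$ matrices
\begin{equation}\label{e:Phi}
\bPhi=b^{-\mb e}\begin{pmatrix}\wt X(v_0)&\wt X(v_2)&\cdots&\wt X(v_{4k-2})\\ \wt X(v_1)&\wt X(v_3)&\cdots&\wt X(v_{4k-1})\end{pmatrix},\qquad\mb U=\diag(\mb A,\mb A)\,b^{\mb e}\,\bPhi .
\end{equation}
They do not depend on $a$.

\smallskip\noindent\textbf{Step 1: the noise terms.} Let $y_i=\mb D^+_{\wt Z}(a)^*\wt Z(v_i)\in\R^m$. Let $\mb Y_0=(y_0,y_2,\dots,y_{4k-2})$ and $\mb Y_1=(y_1,y_3,\dots,y_{4k-1})$. By \eqref{e:split}, $\mb D_Y^+(a)^*Y(v_i)=(\bXi_a^+)^*a^{\mb d}\mb A\wt X(v_i)+y_i$. Substituting in \eqref{e:M},
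\begin{equation}\label{e:Msplit}
\mb M_k(a)=\mb U^*a^{\mb e}\mathcal J(\wh{\mb B}_a^+)a^{\mb e}\mb U+\mb U^*a^{\mb e}\mb E-\mb E^*a^{\mb e}\mb U+\mb F,
\end{equation}
where
$$
\mb E=\frac1m\begin{pmatrix}\bXi_a^+\mb Y_1\\-\bXi_a^+\mb Y_0\end{pmatrix},\qquad\mb F=\frac1m\big(\mb Y_0^*\mb Y_1-\mb Y_1^*\mb Y_0\big).
$$
By \eqref{e:parity}, $\E y_i=0$. So Lemma \ref{l:moments} applies. It centers $\langle y_i,y_{i'}\rangle$ at
$$
\E\big[\wt Z(v_i)^*\boldsymbol\Sigma\wt Z(v_{i'})\big]=\frac1{2\pi}\int_{-\pi}^\pi(2\cos bx)^{i+i'}|\wh v_0(x)|^2\tr\big(\boldsymbol\Sigma\g_{\wt Z}(x)\big)\,dx,
$$
where $\boldsymbol\Sigma=m\,\E\mb W^+_{\wt Z}(a)$. This number depends only on $i+i'$. The entries of $m\mb F$ are $\langle y_{2i},y_{2i'+1}\rangle-\langle y_{2i+1},y_{2i'}\rangle$, so the centerings cancel. Lemma \ref{l:moments} therefore gives
\begin{equation}\label{e:EF}
\|\mb E\|=O_\bbP\big(1+\sqrt{p/m}\big),\qquad\|\mb F\|=O_\bbP\big(\sqrt p+p/\sqrt m\big).
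\end{equation}

\smallskip\noindent\textbf{Step 2: normalization.} By Lemma \ref{l:probes}, $\bPhi$ and $\bPhi_I^{-1}$ are $O_\bbP(1)$. Let $\mb N=\bPhi_I^{-1}b^{-\mb e_I}=O_\bbP(n^{-d_k})$. The rows of $b^{\mb e}\bPhi\mb N$ in $I$ form the identity, and its other rows are $O_\bbP(b^{-\gamma})$. So $\mb U\mb N=O_\bbP(1)$ and $\mb U_I\mb N=\diag([\mb A]_k,[\mb A]_k)+o_\bbP(1)$. By $(A4)$, $\mb U_I$ is invertible with probability tending to one, and
\begin{equation}\label{e:UI}
\mb U_I^{-1}=O_\bbP(n^{-d_k}),\qquad\mb U\mb U_I^{-1}=O_\bbP(1).
\end{equation}
Set $\Lambda=(\det\mb U_I)^2$ and $\mb L_a=a^{\mb e}\mb U\mb U_I^{-1}a^{-\mb e_I}$. The rows of $\mb L_a$ in $I$ form the identity, and its other rows are $O_\bbP(a^{-\gamma})$.

Multiply \eqref{e:Msplit} on the right by $\mb U_I^{-1}a^{-\mb e_I}=O_\bbP((na)^{-d_k})$, and on the left by the transpose of this matrix. By \eqref{e:EF}, the last three terms become
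$$
O_\bbP\Big(\frac{1+\sqrt{p/m}}{(na)^{d_k}}+\frac{\sqrt p+p/\sqrt m}{(na)^{2d_k}}\Big)=O_\bbP\big(a^{-2d_k}+\sqrt{\kappa/m}\big).
$$
The same holds at the scale $a2^j$. Taking determinants,
\begin{equation}\label{e:R0}
R_j=\det\big(\mb L_{a2^j}^*\,\mathcal J(\wh{\mb B}^+_{a2^j})\,\mb L_{a2^j}\big)+O_\bbP\big(a^{-2d_k}+\sqrt{\kappa/m}\big).
\end{equation}
Since $\det\mathcal J(\mb C)=(\det\mb C)^2$, dropping the rows of $\mb L_{a2^j}$ outside $I$ yields \eqref{e:R1}.

\smallskip\noindent\textbf{Step 3: the weaker factors.} By Lemmas \ref{l:wave} and \ref{l:conc},
$$
\wh{\mb B}_a^+=\mb B+O_\bbP(m^{-1/2}+a^{-\beta})+a^{-\mb d}\,O(1)\,a^{-\mb d}.
$$
By \eqref{e:UI}, $a^{-\mb e}\mb L_a=O_\bbP(a^{-d_k})$. So we may replace $\wh{\mb B}^+_{a2^j}$ by $\mb B$ in \eqref{e:R0}, within the error allowed in \eqref{e:R2}.

Now expand the determinant by the Cauchy--Binet formula. The sum runs over pairs $(S,S')$ of $2k$-element subsets of $\{1,\dots,2r\}$, so it has at most $\nu_0$ terms. Let $e(S)$ be the sum of the diagonal entries of $\mb e$ indexed by $S$. The minor of $\mb L_{a2^j}$ with rows $S$ is
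$$
(a2^j)^{e(S)-2s_k}\det\big((\mb U\mb U_I^{-1})_S\big).
$$
It equals $1$ if $S=I$. Otherwise, $e(S)\leq2s_k-\gamma$. So the pair $(I,I)$ contributes $(\det[\mb B]_k)^2$. Every other pair contributes a term $c_\nu z_\nu^j$ with $c_\nu=O_\bbP(a^{-\gamma})$ and $0<z_\nu\leq2^{-\gamma}$. This proves \eqref{e:R2}.
\end{proof}

\noindent{\sc Proof of Theorem \ref{t:rate}, $(i)$}: Fix $k\leq q$. At the scale $a=\lfloor n/\log n\rfloor$, we have $m\asymp\log n$ and $p\leq Ca^{4d_q}$, so $\delta=o(a^{2d_q})$. By Theorem \ref{t:sv}, $|\wt h_k-h_k|\leq C/\log n$ with probability tending to one.

On $h\geq-1/4$, the function $\log\rho_n(h)$ is Lipschitz with constant $C\log n$. So, with probability tending to one, $\wh a_k$ is one of a bounded number of deterministic powers of two $a\asymp n\rho_n(h_k)^2$. It suffices to treat each such $a$. By \eqref{e:rho}, it satisfies the hypotheses of Proposition \ref{p:det}, and the error in \eqref{e:R2} is $O_\bbP(\rho_n(h_k))$.

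Since $\det[\mb B]_k\geq c$, the ratios in step \textbf{(c)} are then within $O_\bbP(\rho_n(h_k))$ of an element of $\mathcal F$ with $s=s_k$. By the triangle inequality, so is the minimizer.

It remains to see that $s$ is a Lipschitz function of $F\in\mathcal F$. We use the annihilating polynomial of Prony's method. Take $F,F'\in\mathcal F$ with $\lambda=2^{4s}\geq\lambda'=2^{4s'}$, and let
$$
Q(z)=\sum_jQ_jz^j=(z-\lambda')\prod_{\nu=1}^{\nu_0}(z-\lambda z_\nu)(z-\lambda'z'_\nu).
$$
Its coefficients are bounded, and
$$
\sum_jQ_j(F_j-F_j')=c_0Q(\lambda)\geq\tfrac12(1-2^{-\gamma})^{2\nu_0}(\lambda-\lambda').
$$
Hence $|s-s'|\leq C\max_j|F_j-F_j'|$. It follows that $\wh s_k-s_k=O_\bbP(\rho_n(h_k))$. Since $\rho_n$ is nonincreasing in $h$, the cases $k=q$ and $k=q-1$ give the claim. $\Box$

\medskip\noindent{\sc Proof of Corollary \ref{c:clt}}: For $k\leq q$, the error in \eqref{e:R1} is $o_\bbP(m^{-1/2})$. Let $\mb C_a=[a^{-\mb d}\mb W_X^+(a)a^{-\mb d}]_k$. By Lemma \ref{l:conc} and the independence of $X$ and $Z$,
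$$
[\wh{\mb B}_a^+]_k-\mb C_a=O_\bbP(a^{-d_k}m^{-1/2}+a^{-2d_k})=o_\bbP(m^{-1/2}).
$$
Moreover, by Lemmas \ref{l:wave} and \ref{l:conc}, $\E\mb C_a=[\mb B]_k+o(m^{-1/2})$ and $\mb C_a-\E\mb C_a=O_\bbP(m^{-1/2})$. The same holds at the scale $2a$. This gives \eqref{e:oracle}. Expanding $\log\det$ around $[\mb B]_k$,
$$
\sqrt m\,(\check s_k-s_k)=\frac{\sqrt m}{2\log2}\tr\Big([\mb B]_k^{-1}\big\{(\mb C_{2a}-\E\mb C_{2a})-(\mb C_a-\E\mb C_a)\big\}\Big)+o_\bbP(1).
$$
Let $X$ be Gaussian. Any fixed linear combination of the leading terms is a centered quadratic form in standard normal variables. By Lemma \ref{l:wave}, $(i)$, its matrix has rank $O(m)$ and norm $O(m^{-1/2})$. So its cumulant of order $\ell\geq2$ is $O(m^{1-\ell/2})$. The variance is bounded and the higher cumulants vanish in the limit, which proves the claim. $\Box$

\subsection{Proving Theorem \ref{t:rate}, $(ii)$}

Write $d=h_q^\circ+1/2$, $\rho=\rho_n(h_q^\circ)$, $a=n\rho^2$ and $\epsilon=c_1\rho$. The constant $c_1\in(0,1)$ is chosen below, and the constants $C$ do not depend on it. For large $n$, we have $1\leq a\leq n$ and $\epsilon\log n\leq1$. Consider the following spectral densities on $\R$:
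\begin{equation}\label{e:f}
f_0(x)=|x|^{-2d},\qquad f_1(x)=|x|^{-2d}|ax|^{-2\epsilon},\qquad f_2=\max\{f_0,f_1\}.
\end{equation}
Thus $f_2=f_1$ for $|x|\leq1/a$, and $f_2=f_0$ for $|x|\geq1/a$. Using one Hermitian Gaussian white noise $W$, define $x_0,x_1,x_2\in\R^n$ by
$$
x_i(t)=(2\pi)^{-1/2}\int_\R(e^{\im tx}-1)\sqrt{f_i(x)}\,W(dx),\qquad t=1,\dots,n.
$$
Then $x_0$ and $x_1$ are samples of fBms with exponents $h_q^\circ$ and $h_q^\circ+\epsilon$. On $[-\pi,\pi]$, the sampled processes have spectral densities $f_i+O(1)$. Since $e^{-2}\leq a^{-2\epsilon}\leq1$, the first two satisfy $(A3)$ and $(A5)$ for large $K$.

Let the noise be standard Gaussian and white. Let the other $r-1$ factors be independent fBms, loaded on the last $r-1$ coordinate vectors. Those rows carry no information, so we discard them. The remaining $p'=p-r+1$ rows equal $ux_i^*+\mb Z$, with $u$ specified below. Call their law $\Q^{(i)}$. By Lemma \ref{l:KL} and Pinsker's inequality,
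\begin{equation}\label{e:TV02}
\TV(\Q^{(0)},\Q^{(2)})\leq C\epsilon\sqrt{n/a}=Cc_1 .
\end{equation}
It suffices to find two admissible models, or mixtures of them, whose $q$-th exponents differ by $\epsilon$ and whose laws are within $1/2$ in total variation. Then every estimator errs by at least $\epsilon/2$, with probability at least $1/4$, under one of them.

\smallskip\noindent\textbf{Case 1: $\rho=n^{-\alpha/(2\alpha+1)}$.} Here $\epsilon=c_1a^{-\alpha}$, and we follow the idea of Giraitis et al.\ (1997). For $1/a\leq|x|\leq\pi$,
$$
0\leq f_2(x)-f_1(x)\leq2\epsilon\log|ax|\,|x|^{-2d}\leq C|x|^{\alpha-2d}.
$$
This difference can be put into $\mb R_2$ if $\alpha=2d$, and into $\mb R_1$ if $\alpha=\beta$. So $x_2$ is itself an admissible factor, with exponent $h_q^\circ+\epsilon$. Take any unit vector $u$, and use \eqref{e:TV02} with $c_1$ small.

\smallskip\noindent\textbf{Case 2: $\rho=p^{1/(4d)}/n$.} Here $p=(na)^{2d}\to\infty$. Take $u\sim\mathcal N(0,\mb I/p')$. Given $x_i$, the $p'$ rows are independent with law $\mathcal N(0,\boldsymbol\Sigma_i)$, where $\boldsymbol\Sigma_i=\mb I+x_ix_i^*/p'\succeq\mb I$. Let $\boldsymbol\Delta=\boldsymbol\Sigma_2-\boldsymbol\Sigma_1$. The two Kullback--Leibler divergences between the row laws for $i=1,2$ add up to
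$$
\tfrac12\tr(\boldsymbol\Sigma_1^{-1}\boldsymbol\Delta\boldsymbol\Sigma_2^{-1}\boldsymbol\Delta)\leq\tfrac12\|\boldsymbol\Delta\|_F^2 .
$$
Apply Pinsker's inequality conditionally on $W$, and then average. This gives
$$
\TV(\Q^{(1)},\Q^{(2)})\leq\frac{\E\|x_2x_2^*-x_1x_1^*\|_F}{\sqrt{p'}}\leq\frac{\E\big[\|x_2-x_1\|\,(\|x_1\|+\|x_2\|)\big]}{\sqrt{p'}} .
$$
By self-similarity and $f_2\leq f_0+f_1$, we have $\E\|x_i\|^2\leq Cn^{2d}$. Also, since $2d>1$,
$$
\E\|x_2-x_1\|^2\leq Cn\int_{1/a}^\infty x^{-2d}\epsilon^2\log^2(ax)\,dx\leq C\epsilon^2na^{2d-1}=Cc_1^2a^{2d}.
$$
So $\TV(\Q^{(1)},\Q^{(2)})\leq Cc_1(na)^d/\sqrt{p'}\leq Cc_1$. With \eqref{e:TV02}, this gives $\TV(\Q^{(0)},\Q^{(1)})\leq1/4$ for small $c_1$. Finally, condition on $1/2\leq\|u\|^2\leq2$, so that $(A4)$ holds. This changes both laws by $o(1)$. $\Box$

\section{Conclusion and open problems}\label{s:concl}

We have located the dimension at which the scaling exponents in \eqref{e:model} stop being estimable, for any number $r=o(n)$ of latent factors. For fixed $r$ and separated exponents in $(0,1)$, we have also found the optimal rate of estimation. Neither result requires estimating the noise spectrum.

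Several questions are not settled here. $(i)$ When $r\to\infty$ or $h<-1/4$, we say nothing about $p\asymp p_*$, where we expect a transition at a finite constant. At $h=-1/4$, a logarithmic gap remains. $(ii)$ We do not determine the minimax rate for $h_q\leq0$. The coupling bound in Case 2 above diverges there, and we expect a different rate. $(iii)$ The estimator in Theorem \ref{t:rate} uses a number of scales that is exponential in $r$. A practical version with optimal constants is still to be found. $(iv)$ We assume linear processes with sub-Gaussian innovations, whereas the wavelet-domain assumptions of ABDW do not. The critical dimension for heavy-tailed or nonlinear noise is open.

\appendix
\section{Auxiliary statements}

List all scalar innovations of $X$ and $Z$ as $\varepsilon=(\varepsilon_i)$. We call a random vector or matrix \textit{regular} if it equals $\mathcal U\varepsilon=\sum_iU_i\varepsilon_i$, where the operator $\mathcal U$ has norm at most $C$ from $\ell^2$ to the Euclidean (Frobenius) norm. Equivalently, it is linear in $\varepsilon$ and its unit linear functionals have bounded variance.

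\begin{lemma}\label{l:wave}
Assume $(A1$--$A4)$, and let $a$ and $m$ exceed a large constant.
\begin{itemize}
\item[$(i)$] The matrices $\bXi_a^\pm$ and $\mb D^\pm_{\wt Z}(a)$ are regular. For fixed $k$, so are the vectors $b^{-\mb d}\wt X(v_i)$ and $\wt Z(v_i)$.
\item[$(ii)$] $c\mb I\preceq\E\wh{\mb B}_a^\pm\preceq C\mb I$.
\item[$(iii)$] Under $(A5)$, $\E\wh{\mb B}_a^\pm=\mb B+O(m^{-1}\log m+a^{-\beta})+a^{-\mb d}O(1)a^{-\mb d}$. Here
$$
\mb B=\frac1{2\pi}\int_\R|\wh\psi(y)|^2\,|y|^{-\mb d}\mb S|y|^{-\mb d}\,dy,\qquad\wh\psi(y)=\int_\R\psi(t)e^{\im ty}dt,
$$
and $c\mb I\preceq\mb B\preceq C\mb I$.
\end{itemize}
The same holds with $X,Z$ in place of $\wt X,\wt Z$.
\end{lemma}

\begin{proof}
By Poisson summation, for $|x|\leq\pi$ and every $M$,
\begin{equation}\label{e:poisson}
\wh\psi_{a,0}(x)=\sqrt a\,(1-e^{\im ax})^N\big\{\wh\varphi(ax)+O(a^{-M})\big\},
\end{equation}
while $\wh\psi(y)=(1-e^{\im y})^N\wh\varphi(y)$. Let $\g$ denote either $a^{-\mb d}\g_{\wt X}a^{-\mb d}$ or $\g_{\wt Z}$. Then $\|\g(x)\|\leq C\max\{1,|ax|^{-2N}\}$. Since $\wh\varphi$ decays rapidly,
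\begin{equation}\label{e:key}
|\wh\psi_{a,0}(x)|^2\,\|\g(x)\|\leq C_M\,a\,(1+|ax|)^{-M}.
\end{equation}

For $(i)$, take real vectors $c_\ell$ and put $c(y)=\sum_\ell c_\ell e^{\im\ell y}$. By \eqref{e:cov} and \eqref{e:key}, the variances of $\sum_\ell c_\ell^*a^{-\mb d}\wt X(\psi_{a,\ell})$ and $\sum_\ell c_\ell^*\wt Z(\psi_{a,\ell})$ are at most
$$
C\int_\R\frac{\|c(y)\|^2}{1+y^2}\,dy\leq C\sum_\ell\|c_\ell\|^2 .
$$
The bound persists if all the filters are shifted or reflected. A sum of boundedly many regular arrays is regular, so $(i)$ follows.

Next, $|\wh w^\pm_{a,\ell}|^2=|\wh\psi_{a,0}|^2\pm\Re\big(e^{2\im\ell ax-\im(n+1)x}\,\wh\psi_{a,0}^{\,2}\big)$. The integral of $|\sum_{\ell<m}e^{2\im\ell y}|$ over a period is $O(\log m)$. So, by \eqref{e:key},
\begin{equation}\label{e:EB}
\E\wh{\mb B}_a^\pm=\frac1{2\pi}\int_{-\pi}^\pi|\wh\psi_{a,0}(x)|^2\,a^{-\mb d}\,\Re\g_{\wt X}(x)\,a^{-\mb d}\,dx+O(m^{-1}\log m).
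\end{equation}
The integral is bounded, again by \eqref{e:key}. For $|y|\leq2$, we have $|\wh\varphi(y)|\geq\cos(1)\int\varphi$. Restricting the integral to $1\leq|ax|\leq2$ and using $(A3)$ gives the lower bound in $(ii)$. The bounds on $\mb B$ follow in the same way.

For $(iii)$, insert $(A5)$ in \eqref{e:EB}. By \eqref{e:poisson}, the term with $\mb S$ gives $\mb B+O(a^{-\beta})$. The terms with $\mb R_1$ and $\mb R_2$ give $O(a^{-\beta})$ and $a^{-\mb d}O(1)a^{-\mb d}$, respectively.
\end{proof}

The next lemma is a standard consequence of the Hanson--Wright inequality (Rudelson and Vershynin (2013), Theorem 1.1). That inequality states that
$$
\bbP\big(|\varepsilon^*\mb M\varepsilon-\tr\mb M|>C(\|\mb M\|_F\sqrt t+\|\mb M\|\,t)\big)\leq2e^{-t},
$$
where $C$ depends only on $K$. By truncation, it extends to finite rank operators on $\ell^2$.

\begin{lemma}\label{l:conc}
Let $\mb U,\mb U'$ be regular $k\times\ell$ matrices, possibly dependent or equal. With probability at least $1-2e^{-t}$,
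$$
\|\mb U^*\mb U'-\E\mb U^*\mb U'\|\leq C\big(\sqrt{k(\ell+t)}+\ell+t\big).
$$
\end{lemma}

\begin{proof}
For unit vectors $z,z'$, the variable $\langle\mb Uz,\mb U'z'\rangle$ is a quadratic form in $\varepsilon$ of rank at most $k$ and norm at most $C$. Apply the inequality, with $t+2\ell\log9$ in place of $t$, to all pairs from a $1/4$-net of the sphere with at most $9^\ell$ points. The spectral norm is at most twice the maximum over these pairs.
\end{proof}

The following moment bounds give \eqref{e:EF}.

\begin{lemma}\label{l:moments}
Let $\mb D\in\R^{p\times m}$, $V,V'\in\R^p$ and $\zeta\in\R^m$ be regular. Suppose $y=\mb D^*V$ and $y'=\mb D^*V'$ have mean zero, and put $\boldsymbol\Sigma=\E\mb D\mb D^*$. Then
$$
\E\langle\zeta,y\rangle^2\leq Cm(p+m),\qquad\E\big(\langle y,y'\rangle-\E[V^*\boldsymbol\Sigma V']\big)^2\leq Cpm(p+m).
$$
\end{lemma}

\begin{proof}
Let $\mb D_i,V_i,V_i',\zeta_i$ be the coefficients of $\varepsilon_i$. By regularity, each has Euclidean norm at most $C$, and
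$$
\sum_i\|\mb D_i\|_F^2\leq Cpm,\qquad\sum_i(\|V_i\|^2+\|V_i'\|^2)\leq Cp,\qquad\sum_i\|\zeta_i\|^2\leq Cm .
$$

We start with the means. First, $\E\langle\zeta,y\rangle=\sum_i\E\varepsilon_i^3\,\langle\zeta_i,\mb D_i^*V_i\rangle=O(\sqrt{pm})$. Next, let $D^{(\ell)}$ be the columns of $\mb D$. Expand the fourth moments into three pairings and a cumulant. One pairing vanishes because $\E y=0$, so
$$
\E\langle y,y'\rangle=\E[V^*\boldsymbol\Sigma V']+\sum_\ell\tr\big(\E[D^{(\ell)}V^*]\,\E[D^{(\ell)}V'^*]\big)+\sum_i(\E\varepsilon_i^4-3)\langle\mb D_i^*V_i,\mb D_i^*V_i'\rangle .
$$
The cross-covariance of $\operatorname{vec}\mb D$ and $V$ has rank at most $p$ and norm at most $C$. So $\sum_\ell\|\E D^{(\ell)}V^*\|_F^2\leq Cp$, and likewise for $V'$. Both sums above are therefore $O(p)$. The squares of these errors are within the claimed bounds.

We turn to the variances. Write $\partial_i=\partial/\partial\varepsilon_i$. For a polynomial $Q$ of degree at most four, the Efron--Stein inequality (Boucheron et al.\ (2013), Theorem 3.1) and Taylor's formula give
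\begin{equation}\label{e:ES}
\operatorname{Var}Q\leq\sum_i\E\big(Q-Q|_{\varepsilon_i=0}\big)^2\leq C\sum_i\sum_{\ell=1}^4\E\big(\partial_i^\ell Q|_{\varepsilon_i=0}\big)^2\leq C\sum_i\sum_{\ell=1}^4\E(\partial_i^\ell Q)^2 .
\end{equation}
For the last step, note that $\partial_i^\ell Q|_{\varepsilon_i=0}$ is independent of $\varepsilon_i$. It is bounded by $C\sum_{\ell'\geq\ell}|\partial_i^{\ell'}Q|$ on the event $|\varepsilon_i|\leq2$, which has probability at least $3/4$.

By sub-Gaussianity, Lemma \ref{l:conc} and the Hanson--Wright inequality, the $L^4$ norms of $\|V\|$, $\|\zeta\|$, $\|\mb D\|$ and $\|y\|$ are at most $C$ times $\sqrt p$, $\sqrt m$, $\sqrt{p+m}$ and $\sqrt{pm}$, respectively. The same holds for $V'$ and $y'$. Also,
$$
\partial_iy=\mb D_i^*V+\mb D^*V_i,\qquad\partial_i^2y=2\mb D_i^*V_i .
$$
For any $z\in\R^m$, we have $\langle\partial_iy,z\rangle=\langle\mb D_i,Vz^*\rangle+\langle V_i,\mb Dz\rangle$. So regularity gives, for every realization,
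$$
\sum_i\langle\partial_iy,z\rangle^2\leq C(\|V\|^2+\|\mb D\|^2)\|z\|^2,\qquad\sum_i\langle\zeta_i,y\rangle^2\leq C\|y\|^2 .
$$
Take $z=\zeta$ and $z=y'$, and use the symmetry between $y$ and $y'$. The terms with $\ell=1$ in \eqref{e:ES} then add up to at most $Cm(p+m)$ for $Q=\langle\zeta,y\rangle$, and to at most $Cpm(p+m)$ for $Q=\langle y,y'\rangle$.

For $\ell\geq2$, put $t_i=\|\mb D_i\|_F^2+m\|V_i\|^2+m\|V_i'\|^2$. Then $t_i\leq Cm$ and $\sum_it_i\leq Cpm$. The $L^4$ norm of $\|\partial_iy\|$ is at most $C\sqrt{t_i}$, and $\|\partial_i^2y\|\leq C\sqrt{t_i/m}$. The same holds for $y'$. By the Leibniz rule,
$$
\E\big(\partial_i^\ell\langle\zeta,y\rangle\big)^2\leq Ct_i,\qquad\E\big(\partial_i^\ell\langle y,y'\rangle\big)^2\leq C(pt_i+t_i^2)\leq C(p+m)t_i .
$$
Summing over $i$ completes the proof.
\end{proof}

\begin{lemma}\label{l:probes}
For fixed $k\leq r$, the matrix $\bPhi$ in \eqref{e:Phi} satisfies $\bPhi=O_\bbP(1)$ and $\bPhi_I^{-1}=O_\bbP(1)$.
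\end{lemma}

\begin{proof}
By Lemma \ref{l:wave}, $(i)$, the covariance matrix of $\operatorname{vec}\bPhi$ is bounded. We now bound it below. For $c_i\in\R^r$, the function $c(y)=\sum_{i<4k}c_i(2\cos y)^i$ is real. So only $\Re\g_{\wt X}$ enters the variance of $\sum_ic_i^*b^{-\mb d}\wt X(v_i)$. By $(A3)$, this variance is at least a constant times
$$
\int_1^2b^{-1}|\wh v_0(y/b)|^2\,\|c(y)\|^2\,dy .
$$
By \eqref{e:probes} and \eqref{e:poisson}, $b^{-1/2}|\wh v_0(y/b)|\to2|\Im\wh\psi(y)|$ uniformly on $[1,2]$. The function $\Im\wh\psi$ is analytic. It is not identically zero, because $\psi\neq0$ is supported in $(0,\infty)$. Since the powers of $\cos y$ are linearly independent, the variance is at least a constant times $\sum_i\|c_i\|^2$ for large $n$.

By \eqref{e:key}, the coefficient of any single innovation in $\bPhi$ is at most $C\int\sqrt b\,(1+|bx|)^{-2}dx=O(b^{-1/2})$. By Lyapunov's central limit theorem, every subsequence has a further subsequence along which $\operatorname{vec}\bPhi$ converges in law to a nondegenerate Gaussian vector. In the limit, $\det\bPhi_I\neq0$ almost surely. The claim follows.
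\end{proof}

The last three lemmas are used in the lower bounds.

\begin{lemma}\label{l:eig}
For $d\in(0,N]$ and each $n$, there is a centered Gaussian process with spectral density $|x|^{-2d}$ whose covariance matrix $\mb T$ on $\{1,\dots,n\}$ satisfies $\sigma_\ell(\mb T)\leq C(n/\ell)^{2d}$ for all $\ell$.
\end{lemma}

\begin{proof}
Take any centered Gaussian process with this spectral density. Subtract its least squares polynomial fit of degree less than $N$ on $\{1,\dots,n\}$. This does not affect any filter, and $\mb T$ then annihilates these polynomials.

Let $N\leq L<n$, and let $w\in\R^n$ be a unit vector orthogonal to the polynomials of degree less than $L$. Put $\lambda=L/(en)$. By Taylor's formula, $|\wh w(x)|\leq\sqrt n\,(n|x|)^L/L!\leq\sqrt n\,(|x|/\lambda)^L$. Use this bound for $|x|\leq\lambda$ and Parseval's identity elsewhere. We obtain
$$
w^*\mb Tw\leq\frac{n\lambda^{1-2d}}{2L+1-2d}+\lambda^{-2d}\leq C(n/L)^{2d}.
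$$
By the Courant--Fischer principle, $\sigma_{L-N+1}(\mb T)\leq C(n/L)^{2d}$. The last $N$ eigenvalues vanish.
\end{proof}

The next lemma is a truncated second moment argument, in the manner of Ingster and Suslina (2003).

\begin{lemma}\label{l:invisible}
Let $u\sim\mathcal N(0,\mb I_p/p)$, $y\sim\mathcal N(0,\mb T)$ and a standard Gaussian matrix $\mb Z$ be independent, where $\mb T$ is any covariance matrix. Let $\Q$ and $\Q_0$ be the laws of $uy^*+\mb Z$ and $\mb Z$, and let $p\to\infty$.
\begin{itemize}
\item[$(i)$] If $\|\mb T\|_F^2=o(p)$, then $\TV(\Q,\Q_0)\to0$.
\item[$(ii)$] If $\liminf\bbP(y^*\mb Ty\leq p/4)>0$, then $\limsup\TV(\Q,\Q_0)<1$.
\end{itemize}
\end{lemma}

\begin{proof}
For $0<\eta\leq1/4$, let $E=\{\|u\|^2\leq2,\ y^*\mb Ty\leq\eta p\}$. Let $\Q_E$ be the law of $uy^*+\mb Z$ given $E$, and let $(u',y')$ be an independent copy of $(u,y)$. Integrating over $\mb Z$, then $y'$, then $u'$,
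\begin{align*}
\bbP(E)^2\big\{1+\chi^2(\Q_E,\Q_0)\big\}&\leq\E\big[\mb 1_Ee^{\langle u,u'\rangle\langle y,y'\rangle}\big]\leq\E\big[\mb 1_Ee^{\eta p\langle u,u'\rangle^2/2}\big]\\
&=\E\big[\mb 1_E(1-\eta\|u\|^2)^{-1/2}\big]\leq(1-2\eta)^{-1/2}.
\end{align*}
For $(i)$, note that $\E y^*\mb Ty=\|\mb T\|_F^2$. If $\eta\to0$ slowly, then $\bbP(E)\to1$, and both $\TV(\Q,\Q_E)$ and $\chi^2(\Q_E,\Q_0)$ tend to zero. For $(ii)$, take $\eta=1/4$. Since $\Q\geq\bbP(E)\Q_E$,
$$
1-\TV(\Q,\Q_0)\geq\bbP(E)\big\{1-\TV(\Q_E,\Q_0)\big\}\geq\frac{\bbP(E)}{2\{1+\chi^2(\Q_E,\Q_0)\}}\geq\frac{\bbP(E)^3}3 .
$$
The middle step combines Lemmas 2.6 and 2.7 of Tsybakov (2009).
\end{proof}

\begin{lemma}\label{l:KL}
Let $d\in(1/2,3/2)$ and $1\leq a\leq n$. Let $x_0,x_2$ be the Gaussian vectors associated with \eqref{e:f}. For $\epsilon$ small enough, depending only on $d$, their laws satisfy $\KL(x_2,x_0)\leq C\epsilon^2n/a$.
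\end{lemma}

\begin{proof}
Let $\mathcal E\subset L^2(\R,f_0\,dx)$ be the span of $e^{\im tx}-1$, $1\leq t\leq n$, and let $\phi=f_2/f_0-1\geq0$. Let $\mu_i\geq0$ be the eigenvalues of the compression to $\mathcal E$ of multiplication by $\phi$. The eigenvalues of $\operatorname{Cov}(x_0)^{-1}\operatorname{Cov}(x_2)$ are $1+\mu_i$. So, for an orthonormal basis $(g_i)$ of $\mathcal E$,
\begin{equation}\label{e:KL}
\KL(x_2,x_0)=\frac12\sum_i\{\mu_i-\log(1+\mu_i)\}\leq\sum_i\mu_i^2\leq\int_\R\phi^2\,\mathcal Kf_0\,dx,\qquad\mathcal K=\sum_i|g_i|^2 .
\end{equation}
Note that $\mathcal K(x)$ is the supremum of $|g(x)|^2$ over unit vectors $g\in\mathcal E$.

Fix a Schwartz function $\theta$ whose Fourier transform equals one on $[-1,1]$, and put $\theta_n(x)=n\theta(nx)$. Every $g\in\mathcal E$ satisfies $g=g*\theta_n$. For a unit vector $g$, the Cauchy--Schwarz inequality gives
$$
|g(x)|^2\leq\int_\R|\theta_n(x-y)|^2|y|^{2d}\,dy\leq Cn\,(|x|+1/n)^{2d}.
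$$
In the same way, $|g'(x)|^2\leq Cn^3(|x|+1/n)^{2d}$. Since $g(0)=0$, we conclude that $\mathcal Kf_0\leq Cn$ for $|nx|\geq1$, and $\mathcal Kf_0\leq Cn|nx|^{2-2d}$ for $|nx|\leq1$. As $a\leq n$, in both cases $\mathcal Kf_0\leq Cn\max\{1,|ax|^{2-2d}\}$.

Finally, $\phi$ vanishes for $|ax|>1$, and $\phi\leq2\epsilon|ax|^{-2\epsilon}\log(1/|ax|)$ otherwise. So \eqref{e:KL} is at most
$$
C\epsilon^2\,\frac na\int_0^1y^{-4\epsilon}\max\{1,y^{2-2d}\}\log^2y\,dy .
$$
The integral is bounded for small $\epsilon$, because $2-2d>-1$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abry, P., Boniece, B.~C., Didier, G. and Wendt, H. (2021). On high-dimensional wavelet eigenanalysis. arXiv:2102.05761.
\item Abry, P., Boniece, B.~C., Didier, G. and Wendt, H. (2022). Wavelet eigenvalue regression in high dimensions. arXiv:2108.03770.
\item Abry, P. and Didier, G. (2018). Wavelet eigenvalue regression for $n$-variate operator fractional Brownian motion. \textit{J. Multivariate Anal.} 168, 75--104.
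\item Abry, P., Didier, G., Orejola, O. and Wendt, H. (2024). On the empirical spectral distribution of large wavelet random matrices based on mixed-Gaussian fractional measurements in moderately high dimensions. arXiv:2401.02815.
\item Ammon, D., Hartl, T. and Tschernig, R. (2026). Estimation and model selection in factor models with long memory. arXiv:2611.22289.
\item Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. \textit{J. Econometrics} 235, 1893--1916.
\item Barigozzi, M. and Trapani, L. (2018). Determining the dimension of factor structures in non-stationary large datasets. arXiv:1806.03647.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \textit{Concentration Inequalities}. Oxford University Press.
\item Cai, C., Li, G., Chi, Y., Poor, H.~V. and Chen, Y. (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. \textit{Ann. Statist.} 49, 944--967.
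\item Cai, T.~T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \textit{Ann. Statist.} 46, 60--89.
\item Cantoni, A. and Butler, P. (1976). Eigenvalues and eigenvectors of symmetric centrosymmetric matrices. \textit{Linear Algebra Appl.} 13, 275--288.
\item Didier, G. and Pipiras, V. (2011). Integral representations and properties of operator fractional Brownian motions. \textit{Bernoulli} 17, 1--33.
\item Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.
\item Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. \textit{Conference on Learning Theory}, 943--959.
\item Giraitis, L., Robinson, P.~M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. \textit{J. Time Ser. Anal.} 18, 49--60.
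\item Gloter, A. and Hoffmann, M. (2007). Estimation of the Hurst parameter from discrete noisy data. \textit{Ann. Statist.} 35, 1947--1974.
\item Ingster, Yu.~I. and Suslina, I.~A. (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. \textit{Ann. Statist.} 40, 694--726.
\item Lyu, Z. and Yuan, M. (2025). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675.
\item Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. \textit{J. Econometrics} 168, 244--258.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \textit{Electron. Commun. Probab.} 18, no.~82.
\item Tsybakov, A.~B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.
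\item Zhang, A.~R., Cai, T.~T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. \textit{Ann. Statist.} 50, 53--80.
\end{list}

\end{document}
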